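# One square suffices: short proofs for online learning with fast evaluating kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of Herbster's results on online learning with kernels. First, we obtain his logarithmic time per trial from a tree whose rebalancing only copies labels. Second, we prove his worst-case bounds for the ε-insensitive square loss and for classification by multiplying out a single square: the diagonal terms pay for the loss, and the remaining terms are nonnegative row by row. Finally, we observe that his constraint update is the ordinary learning update on an artificial example, so the local loss bounds need no analysis of their own.

## Introduction

Herbster [7] introduced a conservative online algorithm for regression. His main theorem [7, Theorem 3] bounds its total ε-insensitive square loss by $R^2\|u-w_1\|^2$, where $R$ bounds the norms of the patterns, $w_1$ is the start vector, and $u$ is any predictor that fits the data to within ε. The theorem also has classification, local and kernel forms [7, Theorems 2, 4, 5 and 6]. Our aim is to prove all five with as little machinery as possible.

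This is done in Part 2. The proof consists of one expansion and one sign check (Lemma 1). It uses no facts about projections onto convex sets and no estimate of the progress of a potential. Earlier proofs of the total bounds are already short, so there the saving is a few steps, which we list in Section 2.3. For the local bounds the separate argument disappears altogether.

Part 1 proves the speed-up that gives [7] its title, which is only sketched there. The two parts are independent until they are combined in Section 2.5. Neither relies on a cited result.

## 1 Fast evaluation of additive kernels

A kernel learner keeps a hypothesis

$$f=\sum_{i=1}^m\alpha_iK(x_i,\cdot). \tag{1}$$

On each trial it evaluates $f$ at one point and may add one term. We count comparisons and arithmetic operations on real numbers.

Let $K$ be a kernel on a subset of $\mathbb R$. Suppose there is a space $V$, spanned by $2d$ given functions, such that for every $p$

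$$K(p,q)=\begin{cases}A_p(q)&q\le p\\ B_p(q)&q>p\end{cases}\qquad\text{with } A_p,B_p\in V. \tag{2}$$

We store members of $V$ as coefficient vectors. We assume that $O(d)$ steps suffice to find the coefficients of $A_p$ and $B_p$, and to evaluate the spanning functions at a point.

A kernel of left and right dimension $d$ in the sense of [7] has the form (2): pool its two bases. For example, $e^{-\sigma|p-q|}$ has $V=\operatorname{span}\{e^{\sigma q},e^{-\sigma q}\}$. For the linear spline kernel, $V$ is the space of cubic polynomials, and

$$A_p(q)=1+pq+\tfrac12pq^2-\tfrac16q^3,\qquad B_p(q)=1+pq+\tfrac12p^2q-\tfrac16p^3 .$$

We use a tree whose nodes are intervals $(a,b]$, possibly unbounded. The root is $\mathbb R$, each internal node is partitioned by its two or three children, and all leaves have the same depth $h$. The leaves are the intervals into which $x_1,\dots,x_m$ divide the line. Every node $C$ has a label $g_C\in V$, and we maintain

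$$f=\sum_C g_C\,\mathbf 1_C . \tag{3}$$

Initially the root is the only node and its label is $0$. To *cut* a node $(a,b]$ at $r$ is to replace it by $(a,r]$ and $(r,b]$. Each piece keeps a copy of the label and the children that lie inside it. A cut does not change the sum (3).

> 1. Cut the leaf containing $p$ at $p$, unless $p$ is already its right endpoint.
> 2. While a node has four children, cut it between the second and the third. If the root is cut in step 1 or 2, put a new root with label $0$ above the two pieces.
> 3. Take the leaf containing $p$ and all siblings of the nodes on its path from the root. Add $\alpha A_p$ to the labels of those inside $(-\infty,p]$, and $\alpha B_p$ to the labels of the others.

**Fig. 1.** Adding the term $\alpha K(p,\cdot)$

**Theorem 1.** *For a kernel of the form (2), the hypothesis (1) can be stored in $O(d(m+1))$ space so that evaluating it and adding a term each take $O(d\log(m+2))$ steps in the worst case.*

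*Proof.* There are at most $m+1$ leaves, so $2^h\le m+1$ and there are at most $2m+1$ nodes. By (3), $f(x)$ is the sum of $g_C(x)$ over the $h+1$ nodes that contain $x$.

A term is added as in Figure 1. Each cut gives only the parent of the cut node an extra child. So steps 1 and 2 climb a single path, restore the shape of the tree, and leave the sum (3) unchanged. The $O(h+1)$ intervals of step 3 partition the line. Each lies in $(-\infty,p]$ or in $(p,\infty)$, since the leaf ends at $p$ and the others miss $p$. By (2), step 3 therefore adds exactly $\alpha K(p,\cdot)$ to (3). Both operations spend $O(d)$ steps on each of $O(h+1)$ nodes. ∎

An additive kernel $\sum_{j=1}^cK(p_j,q_j)$ is handled with one tree per coordinate, at $c$ times the cost.

The sketch in [7] stores subtree sums in a balanced binary tree, and cites the augmentation theorem for red-black trees [4] to keep them correct under rotations. With the representation (3) there are no rotations and no sums to repair. The tree itself is not new. It is the SB-tree of Yang and Widom [12], with the shape of a 2–3 tree [1] and with functions as labels; function-valued aggregates are also treated in [13]. For recent work on static kernel sums of this kind, see [10].

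## 2 Loss bounds for online algorithms

### 2.1 Preliminaries

Throughout, $\mathcal H$ is a real inner product space of any dimension. Completeness is not needed.

### 2.2 The learning model

On trial $t$ the learner holds $w_t\in\mathcal H$, sees a pattern $x_t\in\mathcal H$, and computes $\bar y_t=\langle w_t,x_t\rangle$. It predicts $\hat y_t$, learns the outcome $y_t$, and suffers a loss $L_t$. The outcome determines a closed interval $I_t$ of acceptable values.

| | prediction $\hat y_t$ | loss $L_t$ | interval $I_t$ |
|---|---|---|---|
| Regression, $y_t\in\mathbb R$, $\epsilon\ge0$ | $\bar y_t$ | $\max(0,\lvert y_t-\hat y_t\rvert-\epsilon)^2$ | $[y_t-\epsilon,\,y_t+\epsilon]$ |
| Classification, $y_t=\pm1$ | $\operatorname{sign}\bar y_t$ | $1$ if $\hat y_t\ne y_t$, else $0$ | $\{z: y_tz\ge1\}$ |

We say that $u\in\mathcal H$ *fits* trial $t$ if $\langle u,x_t\rangle\in I_t$.

### 2.3 Total loss bounds for regression and classification

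With these intervals, the two algorithms of [7, Figure 2] are both the algorithm of Figure 2 below.

> **Input:** A start vector $w_1$, patterns $x_t$, and nonempty closed intervals $I_t\subseteq\mathbb R$.
>
> **Update:** Let $z_t$ be the point of $I_t$ nearest to $\bar y_t=\langle w_t,x_t\rangle$. Set
> $$\alpha_t=\frac{z_t-\bar y_t}{\|x_t\|^2},\qquad d_t=\alpha_tx_t,\qquad w_{t+1}=w_t+d_t .$$

**Fig. 2.** The interval algorithm

The update makes $\langle w_{t+1},x_t\rangle=z_t$. Also

$$L_t\le (z_t-\bar y_t)^2=\|x_t\|^2\,\|d_t\|^2. \tag{4}$$

For regression the inequality is an equality, by the definition of the loss. For classification it holds because a mistake means $y_t\bar y_t\le0$, whereas $y_tz_t\ge1$. (If $x_t=0$ we set $\alpha_t=0$. When some $u$ fits such a trial, $z_t=\bar y_t=0$, so these statements remain true.)

**Lemma 1.** *In any run of the interval algorithm, if $u$ fits trials $1,\dots,\ell$, then*

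$$\sum_{t=1}^{\ell}\|d_t\|^2\le\|u-w_1\|^2 .$$

*Proof.* Put $d_{\ell+1}=u-w_{\ell+1}$, so that $d_t+\dots+d_{\ell+1}=u-w_t$ for every $t$. Multiplying out $\|d_1+\dots+d_{\ell+1}\|^2$ gives

$$\|u-w_1\|^2=\sum_{t=1}^{\ell+1}\|d_t\|^2+2\sum_{t=1}^{\ell}\langle d_t,\,u-w_{t+1}\rangle . \tag{5}$$

The $t$th term of the last sum is $\alpha_t(\langle u,x_t\rangle-z_t)$. It is nonnegative, because $z_t=\min I_t$ when $\alpha_t>0$ and $z_t=\max I_t$ when $\alpha_t<0$. ∎

Together with (4), this proves the main theorem.

**Theorem 2** ([7, Theorems 2 and 3])**.** *Run the regression or classification algorithm from any $w_1\in\mathcal H$, and let $R=\max_{t\le\ell}\|x_t\|$. For every $u$ that fits trials $1,\dots,\ell$,*

$$\sum_{t=1}^{\ell}L_t\le R^2\|u-w_1\|^2 .$$

The case $\epsilon=0$ is due to Faber and Mycielski [6], and the classification bound is the analogue of Novikoff's [9]. Herbster's proof identifies the update as a metric projection, invokes the Pythagorean inequality for closed convex sets, and sums over the trials. The first two of these steps are stated in [7] without proof.

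The simplest self-contained proof we know of is that of Crammer et al. [5, Lemma 1 and Theorem 2]. They expand the decrease of the potential $\|w_t-u\|^2$ about the old hypothesis. This leaves a gain and a quadratic penalty of opposite signs. They bound the gain using the definition of the loss, telescope, and substitute the step size to see that the penalty cancels half of the gain. A parallel computation handles regression. (Their lemma also applies to data that no $u$ fits, which the theorems of [7] do not address.)

In (5) each step is paired with the steps that follow it. No term is then negative, so nothing has to be estimated or cancelled, and the loss function plays no part in the lemma.

The economy lies in this arrangement, since the underlying facts are classical. Identity (5) is what the one-step identities behind the potential argument add up to. The sign check is the one-dimensional case of the obtuse angle property of projections [3]. When each $I_t$ is a point, the algorithm is Kaczmarz's and the last sum in (5) vanishes; the triangular part of the Gram matrix is a known tool in that setting [11].

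### 2.4 Local loss bounds

A local bound controls the loss on any stretch of trials, whatever came before it. To obtain one, Herbster uses a device from [8]. Fix $\gamma>0$ and a start vector with $\|w_1\|\le\gamma$. The *constrained* algorithm first computes $v=w_t+d_t$ as above, and then sets

$$w_{t+1}=\begin{cases}v&\|v\|\le\gamma\\ \gamma v/\|v\|&\|v\|>\gamma.\end{cases} \tag{6}$$

**Lemma 2.** *Step (6) is the update of Figure 2, applied to the hypothesis $v$ with pattern $v$ and interval $(-\infty,\gamma\|v\|]$. Every $u$ with $\|u\|\le\gamma$ fits this artificial trial.*

*Proof.* Here $\bar y=\|v\|^2$. So $\alpha=0$ if $\|v\|\le\gamma$, and $\alpha=\gamma/\|v\|-1$ otherwise, which gives (6). The second claim is the Cauchy–Schwarz inequality. ∎

Thus the constrained algorithm is the unconstrained one, run on twice as many trials.

**Theorem 3** ([7, Theorems 4 and 5])**.** *Run the constrained regression or classification algorithm on any sequence. Let $s\le s'$ and $R=\max_{s\le t\le s'}\|x_t\|$. For every $u$ with $\|u\|\le\gamma$ that fits trials $s,\dots,s'$,*

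$$\sum_{t=s}^{s'}L_t\le R^2\|u-w_s\|^2\le R^2(\gamma+\|u\|)^2 .$$

*Proof.* Apply Lemma 1 to the doubled run that starts at $w_s$. Discard the squares of the artificial steps and apply (4) to the real ones. The second inequality holds because $\|w_s\|\le\gamma$. ∎

In [7, Lemma 4] the potential argument is repeated, with a second use of the Pythagorean inequality for the ball. That inequality is also the usual way to treat a constraint in gradient methods [2, Section 2.1.1]. Lemma 2 avoids it by replacing the ball with a supporting half-space, an idea familiar from convex feasibility [3].

### 2.5 Passing to kernels

**The bounds.** Let $K$ be a reproducing kernel on a set $\mathcal E$, with Hilbert space $\mathcal H_K$, so that $\langle u,K(x,\cdot)\rangle=u(x)$. The kernel algorithms are the algorithms above with patterns $K(x_t,\cdot)$, whose squared norms are $K(x_t,x_t)$. Theorems 2 and 3 therefore apply with $R^2=\max_tK(x_t,x_t)$. In particular we have the following.

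**Theorem 4** ([7, Theorem 6])**.** *Run the kernel regression algorithm from any $w_1\in\mathcal H_K$. If $u\in\mathcal H_K$ satisfies $|u(x_t)-y_t|\le\epsilon$ for $t=1,\dots,\ell$, then*

$$\sum_{t=1}^{\ell}L_t\le\Big(\max_{t\le\ell}K(x_t,x_t)\Big)\|u-w_1\|^2 .$$

As printed, [7, Theorem 6] has the square of this maximum. That version follows from ours when the maximum is at least $1$. Otherwise it can fail, so the square is evidently a misprint. For example, take $K\equiv\frac14$, $\ell=1$, $w_1=0$, $y_1=1+\epsilon$ and $u\equiv1$. Then $\|u\|^2=4$ and the loss is $1$. This equals the bound above, while the printed bound is $\frac14$.

**Running time.** We recall from [7] why step (6) adds only constant time. Start from $w_1=0$. Store the hypothesis as $\rho f$, with a scalar $\rho$ that is initially $1$, and store its squared norm $N$. A learning step adds $(\alpha_t/\rho)K(x_t,\cdot)$ to $f$ and adds $2\alpha_t\bar y_t+\alpha_t^2K(x_t,x_t)$ to $N$. If now $N>\gamma^2$, step (6) multiplies $\rho$ by $\gamma/\sqrt N$ and sets $N=\gamma^2$.

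A trial thus needs one evaluation of $f$, at most one new term, the value $K(x_t,x_t)$, and $O(1)$ scalar operations, including a square root. For the additive kernels of Part 1 on $c$ coordinates, Theorem 1 gives $O(cd\log(m+2))$ time per trial after $m$ nonzero updates.
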